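# How Long Must a Service Remember? Finite Retention under Strategic Usage

Claude

*Autonomous unpublished manuscript*

## Abstract

When users go only to services that will accept them, a service that learns to reject someone stops seeing them. Shekhtman and Dean (2024) showed that retraining in this setting can oscillate without memory, and that on realizable data it converges once past observations are retained. Their memory, however, never drops an observation. We ask how many rounds of data must be kept when the retraining rule may be designed freely. For linear classifiers with $d$ parameters and 0-1 utility, the answer depends on the market. A lone service needs exactly $d-1$ rounds. With $m$ services whose positive users eventually stay put, $\Theta(md)$ rounds are necessary and sufficient. If positive users keep moving among the services that accept them, no retention period is enough. Already for $d=10$ and one competitor holding a fixed, perfect classifier, every deterministic rule with a finite window oscillates forever on some population. For two services and $n$ users, the shortest sufficient window lies between $n^{1-O(1/d)}$ and $2n$.

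## 1 INTRODUCTION

Services that screen applicants with a learned classifier usually train it on their own past applicants. Many also delete personal records after a fixed period. These practices interact when applicants choose where to apply, because the classifier then determines which records get renewed.

Consider a lender that approves a borrower who defaults. After retraining, it would refuse this borrower, who therefore stops applying. Eventually the record expires, and a later model may approve the borrower again. The lender settles only if it finds a model that refuses all bad borrowers before it forgets the first ones.

Shekhtman and Dean (2024) formalized this feedback as *strategic usage*. They proved that one memoryless rule, minimum-norm retraining, can oscillate. They also proved that with discounted memory, $m$ services and $n$ users converge within $nm$ rounds. Discounting keeps every past observation at positive weight, so on realizable data it amounts to remembering everything. This leaves open whether a better rule could do without memory, and what happens when data is kept for $W$ rounds.

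We answer these questions for linear classifiers in $\mathbb R^d$. Our lower bounds apply to all retraining rules.

| Market | Shortest sufficient window |
|---|---|
| One service, $d\ge2$ | exactly $d-1$ |
| $m$ services, loyal positive users, $d\ge3$ | $\Theta(md)$ |
| Two services, arbitrary tie-breaking, $d\ge10$ | between $n^{1-O(1/d)}$ and $2n$ |

The last row is the main result. Shekhtman and Dean observe that correctly classified positive users may move among services forever, and with their memory this does no harm. With a finite window it is decisive. Positive users who stay renew their own records, while those who leave take information with them.

Section 2 reviews related work, and Section 3 defines finite retention. Section 4 presents our two contributions: tight bounds for loyal users and the impossibility result for wandering users. Section 5 discusses limitations. Full proofs are in the appendix.

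## 2 RELATED WORK

**Usage Choices.** The closest work is Shekhtman and Dean (2024), whose model we use. Their Proposition 1 concerns one rule and a one-round window, and their Theorem 6 concerns an unlimited window. Dean et al. (2022), Su and Dean (2024), and Narang et al. (2026) study users who select services for accuracy. There a common potential function drives convergence, whereas here negative users seek out the services that misclassify them.

**Limited Retention.** Our rules are stationary bounded-recall algorithms in the sense of Schneider and Vodrahalli (2024), who study regret with full information. Immorlica et al. (2024) study estimation from i.i.d. data that must be deleted after a fixed time. Temporary memory also appears in inductive inference (Lange et al., 2008) and language generation (Kleinberg et al., 2026). In these models the learner's predictions do not select the data that arrives. Here a service must see every negative user that it alone accepts, so a lower bound cannot simply withhold informative examples.

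**Borrowed Techniques.** Our upper bound adapts an observation of Clarkson (1995): if the optimum of a relaxed program is infeasible for the full program, it violates a constraint in a fixed small basis. The lower bounds can be read as hat guessing games (Butler et al., 2008), with one player per window. The timetable in Theorem 4 is a deliberately slow greedy schedule, in the spirit of Cidon et al. (1995).

## 3 PROBLEM SETTING

We take the model of Shekhtman and Dean with their linear class, 0-1 utility, and 0-1 loss, and change only the memory. User $i\in\{1,\dots,n\}$ has features $x_i\in\mathbb R^d$ and a label $y_i\in\{+1,-1\}$. Any feature map, including an intercept, is absorbed into $x_i$. In round $t\ge0$, service $j\in\{1,\dots,m\}$ deploys $\theta_j^t\in\mathbb R^d$. A classifier $\theta$ *accepts* $x$ if $\theta\cdot x>0$ and *rejects* it otherwise.

**Assumption 1 (Realizability).** Some classifier accepts all positive users and rejects all negative users. We call it *perfect*.

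### 3.1 Strategic Users

For a fixed $q>1$, user $i$ chooses usages $A_{ij}^t\ge0$ to maximize
$$\sum_j A^t_{ij}\,\mathbf 1\{\theta_j^t\cdot x_i>0\}-\frac1q\Big(\sum_jA^t_{ij}\Big)^q .$$
A user rejected everywhere therefore uses no service. Any other user divides one unit of usage among the services that accept it. As in the original model, every such division is allowed. User $i$ *visits* $j$ in round $t$ if $A_{ij}^t>0$.

### 3.2 Learning Updates for Services

The *record* $D_j^t$ lists $(x_i,y_i,A_{ij}^t)$ for the visitors of $j$ in round $t$. For a retention period $W\ge1$, the *window* is $M_j^t=(D_j^{t-W+1},\dots,D_j^t)$.

**Definition 1.** A *retraining rule* is a Borel map from realizable windows to classifiers, whose output classifies every entry of the window correctly.

A rule is thus an arbitrary way of choosing a loss minimizer. It may use the ages and usages of the entries, and it need not be efficient. The case $W=1$ is the memoryless update of Shekhtman and Dean. The case $W=\infty$ has the same minimizers as their discounted update.

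A rule does not read the previous parameter vector, whose norm could encode the entire deleted history. Theorem 7 nevertheless allows any finite amount of extra state.

### 3.3 Interaction Dynamics

**Assumption 2 (Sticky updates).** If $\theta_j^t$ is correct on $M_j^t$, then $\theta_j^{t+1}=\theta_j^t$. Otherwise service $j$ *retrains*, setting $\theta_j^{t+1}=R_j(M_j^t)$ with its rule $R_j$.

A *trajectory* starts from windows $M_j^{-1}$ of users in the population, possibly empty, and classifiers $\theta_j^0$ that are correct on them. User and service updates then alternate.

## 4 THEORETICAL RESULTS

Call a classifier *safe* if it rejects every negative user. Users visit only services that accept them, so a state is zero-loss in the sense of Shekhtman and Dean exactly when all classifiers are safe.

**Definition 2.** A trajectory *converges* if all classifiers are eventually safe. Given $d$ and $m$, a window length $W$ is *sufficient* if some rules $R_1,\dots,R_m$ make every trajectory converge, for every population. We use the same term when populations or trajectories are restricted to a stated class.

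The first lemma is the original counting argument, restricted to a window.

**Lemma 1.** A user who visits $j$ in round $t$ is classified correctly by $j$ in rounds $t+1,\dots,t+W$. Hence a negative user visits a given service at most once in any $W+1$ consecutive rounds. A safe classifier is never replaced. If $W\ge mn$, every trajectory converges.

*Proof.* By Assumption 2, $\theta_j^{s+1}$ is always correct on $M_j^s$, which gives the first two claims. A safe classifier receives only positive users whom it accepts, so it stays correct on its window. Every round before convergence contains a visit by a negative user, and $W+1$ such rounds require $W+1$ distinct user-service pairs. ∎

### 4.1 Convergence with Loyal Users

A trajectory is *loyal* if, for each positive user, the set of services it visits is eventually constant. Negative users are unrestricted.

By Lemma 1, a service keeps accepting its current positive visitors. So a trajectory is loyal if positive users split evenly among all services that accept them, or follow fixed rankings of the services. With $m=1$, every trajectory is loyal.

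Consider the rule
$$R(M)=\arg\min\{\|\theta\|^2:\ \theta\cdot x\ge1\text{ for positives in }M,\quad \theta\cdot x\le0\text{ for negatives in }M\}.\tag{1}$$

**Theorem 2.** If $W\ge m(d-1)$ and all services use rule (1), every loyal trajectory converges.

*Proof Sketch.* Once a service's positive visitors are fixed, there are at most $d-1$ negative users such that every unsafe output of (1) accepts one of them. Together they can make only $m(d-1)$ visits in $W+1$ rounds. ∎

**Example 1.** Take a positive user $(0,0,1)$ and negative users $(1,0,1)$ and $(0,1,1)$. With $W=1$, a lone service using (1) can alternate forever between $(-1,0,1)$ and $(0,-1,1)$. With $W=2$, from either of these classifiers and an empty window, it reaches the perfect classifier $(-1,-1,1)$.

### 4.2 Importance of Window Length

A better rule cannot shorten the window by much. The reason is that a population can be almost inseparable while this is invisible whenever one negative user is missing.

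**Lemma 3.** Let $2\le L\le d-1$. Consider a positive user $(0,1)\in\mathbb R^{d-1}\times\mathbb R$ and negative users $(z_1,1),\dots,(z_L,1)$. Let $\mathcal F$ be a finite family of pairs $(i,f)$. Here $f$ is a Borel map from linearly independent tuples $z_{-i}=(z_l)_{l\ne i}$ to classifiers that are correct on all users except possibly negative user $i$.

Then there are linearly independent $z_1,\dots,z_L$ such that $f(z_{-i})$ accepts negative user $i$ for every $(i,f)\in\mathcal F$. The resulting population is realizable.

**Theorem 4.** Let $1\le W\le\max\{d-2,\ m(d-2)/80\}$. For any rules $R_1,\dots,R_m$, some population of at most $d$ users has a loyal trajectory that never converges.

*Proof Sketch.* We schedule the negative users periodically so that, whenever a service retrains, exactly one of them is missing from its window. Lemma 3 makes the service accept that user again. Visits to competitors delay the user's return, which lengthens the period by a factor of order $m$. The trajectory starts on this cycle. ∎

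**Corollary 5.** For one service and $d\ge2$, a window is sufficient if and only if $W\ge d-1$. For loyal trajectories with $m$ services and $d\ge3$, the shortest sufficient window is $\Theta(md)$.

The oscillating example of Shekhtman and Dean uses affine classifiers in the plane, so $d=3$. For that class under 0-1 utility and loss, every memoryless rule fails on some three users, and a lone service needs exactly two rounds.

### 4.3 Oscillation with Wandering Users

Lemma 3 spends one dimension per negative user. We now reuse a fixed number of dimensions indefinitely. Let $\mathbb S$ be the unit sphere. For a finite labeled set $S$, define
$$V(S)=\{\theta\in\mathbb S:\ y\,\theta\cdot x\ge0\text{ for all }(x,y)\in S\},$$
and define $V^\circ(S)$ with strict inequalities. A nonzero classifier that is correct on $S$ lies in $V(S)$ after normalization.

**Lemma 6.** Let $r\ge1$, $k\ge3$, and $T\ge0$ be integers. On the complete $k^r$-ary tree of depth $T$, one can assign a labeled set $S_v$ in $\mathbb R^{2r+3}$ to each node, and an open set $C_v\subset\mathbb S$ to each non-root node, such that:

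- **(a)** The root has $rk+4$ users, all positive. Every other node has $rk+4$ users of each label.
- **(b)** Each $V^\circ(S_v)$ is nonempty, and $V(S_u)\subset V^\circ(S_v)$ whenever $u$ is a child of $v$.
- **(c)** The sets $C_u$ of siblings are pairwise disjoint.
- **(d)** If $u$ is a child of $v$, every $\theta\in V(S_v)\setminus C_u$ accepts all users at $u$ and rejects all users at proper descendants of $u$.

Suppose the population lies along a random path. A service that has fitted node $v$ is unlikely to guess the next node $u$. If it misses, it accepts the negative users at $u$ and learns nothing about deeper nodes.

**Theorem 7.** Let $W,N,r\ge1$ and $k\ge3$ be integers with $k^r>3WN$. Let $d\ge4r+6$ and $m\ge2$. For any $N$ retraining rules, there are a realizable population of
$$n=(4W+2)(rk+4)$$
users, initial classifiers, and a tie-breaking schedule of period $2W$ with the following property. Starting from empty windows, service 1 accepts a negative user in every round, whichever of the $N$ rules it applies at each retraining. All other services hold a fixed perfect classifier.

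The choice among the $N$ rules may depend on the whole history. The theorem therefore covers a service that carries $\log_2N$ bits of state in addition to its window.

*Proof Sketch.* Place two random paths of depth $W$ in orthogonal subspaces. Each non-root positive user tries service 1 once per period and otherwise goes to service 2. Service 1 takes $W$ rounds to descend one path. Just as it finishes, its last record of the other path expires. Only $3W$ different windows occur, so a union bound gives paths on which it never guesses correctly. ∎

**Corollary 8.** If $m\ge2$ and $d\ge10$, no finite window is sufficient. For populations of at most $n$ users and $r=\lfloor(d-6)/4\rfloor$, every $W\ge mn$ is sufficient, while no
$$W\le\big(n/(48r)\big)^{r/(r+1)}$$
is sufficient.

*Proof.* Take $N=1$ and $k=\lfloor4W^{1/r}\rfloor>3W^{1/r}$. Theorem 7 then uses at most $6W(4rW^{1/r}+4)\le48rW^{1+1/r}$ users. The upper bound is Lemma 1. ∎

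Appendix A.4 extends Theorem 7 to hinge loss with clipped linear utility, which includes hard-margin SVM retraining. It also gives a lower bound on convergence time for randomized and time-dependent rules.

## 5 CONCLUSION & DISCUSSION

The retention period a service needs depends on its market. A window of $d-1$ rounds serves a lone service for every population. It can fail for every rule once a single competitor appears, even one that never errs or updates.

The obstacle is deletion by age. Suppose instead that a service keeps the at most $d$ support constraints of its last solution of (1), however old, and retrains on these together with the current record. Then $\|\theta\|$ strictly increases between retrainings and takes finitely many values, so retraining stops. This is the standard basis-improvement argument. Keeping $d$ entries indefinitely thus gives a guarantee that keeping all entries for a fixed time cannot.

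Several questions remain. Theorem 7 relies on scheduled tie-breaking by positive users. Theorem 2 shows that some such movement is necessary, but we do not treat unclipped linear utility, where a service can retain users by raising its scores. We also do not determine the smallest dimension in which every finite window fails, or the exact exponent in Corollary 8.

## A Missing Proofs

### A.1 Convergence

*Proof of Theorem 2.* Suppose a loyal trajectory does not converge. By Lemma 1, every round has an unsafe classifier, and hence a negative visit and a retraining. So some service $j$ retrains infinitely often, and it is never safe.

Let $I$ be its eventual set of positive visitors. For all large $t$, the classifier $\theta_j^t$ solves (1) for $I$ and some set of negative users. Let $\bar\theta$ solve (1) for $I$ and *all* negative users. This program is feasible by Assumption 1, and $\|\theta_j^t\|\le\|\bar\theta\|$.

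If $I$ were empty, then $\theta_j^t=0$ would be safe. So $I\ne\emptyset$ and $\bar\theta\neq0$. The KKT conditions and Carathéodory's theorem for cones give
$$\bar\theta=\sum_i\alpha_iy_ix_i,\qquad\alpha_i>0,$$
with the sum over at most $d$ active constraints. Taking the inner product with $\bar\theta$ gives $\|\bar\theta\|^2=\sum_{y_i=1}\alpha_i$, so at least one of these constraints is positive. Let $B$ be the set of negative ones, so $|B|\le d-1$. The same multipliers show that $\bar\theta$ is the unique solution of (1) for $I\cup B$.

If $\theta_j^t$ rejected all of $B$, it would be feasible for that program with norm at most $\|\bar\theta\|$. It would then equal $\bar\theta$ and be safe. So in every late round some user in $B$ is accepted by $j$, and therefore visits some service. By Lemma 1, any $W+1$ consecutive late rounds give $W+1$ distinct pairs in $B\times\{1,\dots,m\}$. This contradicts $W\ge m(d-1)$. ∎

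### A.2 Oscillations with Loyal Users

*Proof of Lemma 3.* Let $\xi_1,\dots,\xi_L$ be independent standard Gaussian vectors in $\mathbb R^{d-1}$, with sum $\sigma$. For $\varepsilon\in[0,1]$, set
$$z_l=\xi_l-(1-\varepsilon)\sigma/L,\qquad\text{so that}\quad \sum_lz_l=\varepsilon\sigma .$$
The coordinates are independent, and in each one the covariance of $(z_1,\dots,z_L)$ is $\mathrm{Id}-(1-\varepsilon^2)\mathbf 1\mathbf 1^\top/L$.

For $\varepsilon>0$ this matrix is nonsingular, so the $z_l$ are almost surely linearly independent. Some $w$ then satisfies $w\cdot z_l=-2$ for all $l$, and $(w,1)$ is perfect.

Every principal submatrix of order $L-1$ has eigenvalues at least $1/L$, even at $\varepsilon=0$. So $z_{-i}$ has a density that is continuous in $\varepsilon$. By Scheffé's lemma, its law converges in total variation as $\varepsilon\to0$.

Fix $(i,f)\in\mathcal F$. The classifier $f(z_{-i})$ accepts $(0,1)$, so it is a positive multiple of $(w,1)$, where $w$ is a Borel function of $z_{-i}$. If it also rejects user $i$, then $w\cdot z_l\le-1$ for all $l$. Summing gives $\varepsilon\|w\|\|\sigma\|\ge L$. Hence for every $\lambda>0$,
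$$\Pr_\varepsilon[f(z_{-i})\text{ rejects }i]\le\Pr_\varepsilon[\|w\|>\lambda]+\Pr[\varepsilon\lambda\|\sigma\|\ge L].$$
As $\varepsilon\to0$, the right side tends to $\Pr_0[\|w\|>\lambda]$, which tends to zero as $\lambda\to\infty$. A union bound over $\mathcal F$, with $\varepsilon>0$ small, completes the proof. ∎

*Proof of Theorem 4.* The hypothesis forces $d\ge3$. A *timetable* with parameter $G\ge1$ schedules visits of $L$ negative users to some of the services, over all integer rounds. It has period $P=W+G$ and satisfies two conditions.

- **(T1)** Each participating service receives each user once per period, in distinct rounds. Each gap between its consecutive visits is at most $G$, and any two consecutive gaps sum to more than $G$.
- **(T2)** If a service has consecutive visits in rounds $t<t'$, the visitor of round $t'$ visits some service in every round of $(t,t']$.

*A timetable with $2\le L\le d-1$ gives the theorem.* Use the population of Lemma 3. The positive user always splits evenly among all services. Each negative user splits evenly among the services it is scheduled to visit.

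Consider a service visited in round $t$. A user whose next visit to it is in round $\tau\in(t,t+P]$ last came in round $\tau-P$. That user is missing from the window exactly when $\tau\le t+G$. By (T1), this holds for the next visitor $i$ and for nobody else.

The rule's output on this window is therefore a Borel function of $z_{-i}$. By periodicity, only finitely many such functions occur. Lemma 3 supplies features for which each output accepts the next visitor. It rejects the other negative users, since they are in its window.

Initialize the windows and classifiers as the timetable prescribes, and give non-participating services a perfect classifier. Every scheduled visit is to a service that accepts the visitor. By (T2), every negative user accepted somewhere is scheduled somewhere. So the scheduled usages are best responses. Each service retrains exactly at its scheduled visits, and the cycle continues forever. It is loyal because the positive user never moves.

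It remains to construct a timetable.

*Case 1: $W\le d-2$.* Use one service, $G=1$, and $L=W+1$ users who visit in rotation. All gaps equal 1.

*Case 2: $2W\le m$.* Use $G=W$, two users, and services $\rho=0,\dots,2W-1$. Modulo $2W$, the first user visits service $\rho$ in round $\rho$, and the second visits it in round $\rho+W$. All gaps equal $G$, and both users make a visit in every round.

*Case 3: neither holds.* Then $d-2<W\le m(d-2)/80$ and $W>m/2$, so $m>80$ and $d>42$. Put
$$G=\lfloor m/20\rfloor\ge4,\qquad b=\lfloor P/(2G+2)\rfloor,\qquad L=4b.$$
Since $P>11G$, we have $b\ge3$. The remainder $P-b(2G+2)$ is at most $2G+1\le b(G-1)$. We can therefore write
$$P=\sum_{\beta=1}^b(2G+1+g_\beta)\qquad\text{with integers }1\le g_\beta\le G.$$
Moreover,
$$L\le\frac{2(W+G)}{G+1}\le\frac{40W}{m}+2\le\frac{d-2}2+2\le d-1.$$

Divide the period into blocks of lengths $2G+1+g_\beta$, and give each block its own four users. If block $\beta$ starts in round $s$, its four *slots* are
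$$s,\quad s+G,\quad s+G+g_\beta,\quad s+2G+g_\beta .$$
Use $12G\le m$ services, indexed by $(c,\rho)$ with $1\le c\le4$ and $0\le\rho<3G$. Service $(c,\rho)$ receives the block's users in these slots, delayed by $\rho$. It receives the $c$-th user first and the others in increasing order.

Its gaps are $G,g_\beta,G,1$ in each block, which gives (T1). For (T2), the first visit of a block follows a gap of 1, so there is nothing to check. Otherwise, the block's $i$-th user visits $(c,\rho)$, with $c\neq i$, in a round $s+o+\rho$. Here $o\le3G$ does not depend on $\rho$, and the service's preceding visit is no earlier than $s$. This user visits the services $(i,\cdot)$ throughout $[s,s+3G)$ and the services $(c,\cdot)$ throughout $[s+o,s+o+3G)$. These intervals cover $[s,s+o+\rho]$. ∎

### A.3 Oscillations with Wandering Users

*Proof of Lemma 6.* We prove the following claim by induction on $T$.

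> Let $\theta_0\in\mathbb S$, and let $x_0,z_0$ be vectors orthogonal to $\theta_0$. Let $O\subset\mathbb S$ and $X,Z\subset\mathbb R^{2r+3}$ be open neighborhoods of $\theta_0$, $x_0$, and $z_0$ respectively. Then there is a tree of depth $T$ satisfying (b)–(d), with $rk+4$ users of each label at every node. Its root set $S$ has features in $X$ and satisfies $V(S)\subset O$. All other features lie in $Z$.

*Step 1: a cone with many extreme rays.* Choose a subspace $E$ of dimension $2r$ orthogonal to $\theta_0,x_0,z_0$. Let
$$Q=\{e\in E:\ \nu_i\cdot e\le1\text{ for }i=1,\dots,rk\},\qquad\nu_i\in E,$$
be a product of $r$ regular $k$-gons centered at zero. Set
$$\Gamma=\{\lambda(\theta_0+e):\lambda\ge0,\ e\in Q\}.$$
Take $Q$ small enough that $\Gamma\cap\mathbb S\subset O$. The cone $\Gamma$ is orthogonal to both $x_0$ and $z_0$.

Let $f_1,f_2$ be a basis of the orthogonal complement of $\mathbb R\theta_0+E$. Let $\mathcal A$ consist of the $rk+4$ vectors $\theta_0-\nu_i$, $\pm f_1$, and $\pm f_2$. Then
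$$\Gamma=\{\theta:\ a\cdot\theta\ge0\text{ for all }a\in\mathcal A\}.$$

*Step 2: locations for the children.* Let $\theta_1,\dots,\theta_K$, with $K=k^r$, be the unit vectors on the extreme rays of $\Gamma$. Choose pairwise disjoint open neighborhoods $C_l\subset\mathbb S$ of them.

Each extreme ray of a polyhedral cone is exposed. So there is a vector $g_l$ with $g_l\cdot\theta_l=0$ and $g_l\cdot\theta>0$ on the rest of $\Gamma\cap\mathbb S$. Scale it down until
$$x_l=z_0+g_l\qquad\text{and}\qquad z_l=z_0-g_l$$
both lie in $Z$. Both are orthogonal to $\theta_l$.

By compactness, there is $\mu>0$ with $g_l\cdot\theta>\mu$ on $(\Gamma\cap\mathbb S)\setminus C_l$ for every $l$. Therefore the open set
$$O'=\big\{\theta\in O:\text{ for each }l,\ \theta\in C_l\text{ or }(\theta\cdot x_l>\mu\text{ and }\theta\cdot z_l<-\mu)\big\}$$
contains $\Gamma\cap\mathbb S$.

*Step 3: the root.* For $\delta>0$, let
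$$S=\big\{\big(x_0+y\delta(a+\delta\theta_0),\ y\big):\ a\in\mathcal A,\ y=\pm1\big\}.$$
A unit vector $\theta$ belongs to $V(S)$ exactly when
$$|\theta\cdot x_0|\le\delta\,(a\cdot\theta+\delta\,\theta_0\cdot\theta)\qquad\text{for all }a\in\mathcal A.\tag{2}$$
On $\Gamma\cap\mathbb S$ the left side is zero and the right side is positive. Hence $\Gamma\cap\mathbb S\subset V^\circ(S)$.

Conversely, (2) implies $a\cdot\theta\ge-\delta$ for all $a\in\mathcal A$. The compact subsets of $\mathbb S$ defined by these inequalities decrease to $\Gamma\cap\mathbb S$ as $\delta\downarrow0$. So for small $\delta$, we have $V(S)\subset O'$ and the features of $S$ lie in $X$. This proves the claim for $T=0$.

*Step 4: the subtrees.* For $T>0$ and each $l$, apply the claim at depth $T-1$ to $(\theta_l,x_l,z_l)$, with neighborhoods
$$V^\circ(S),\qquad \{x\in Z:\|x-x_l\|<\mu\},\qquad\{z\in Z:\|z-z_l\|<\mu\}.$$
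Attach the resulting tree as the $l$-th subtree, and assign $C_l$ to its root. Properties (b) and (c) are immediate.

For (d) at the root, let $\theta\in V(S)\setminus C_l$. Since $V(S)\subset O'$, we have $\theta\cdot x_l>\mu$ and $\theta\cdot z_l<-\mu$. As $\theta$ is a unit vector, it accepts every point within $\mu$ of $x_l$ and rejects every point within $\mu$ of $z_l$. This proves the claim.

Finally, apply the claim with $x_0=z_0=0$, $O=\mathbb S$, and $X=Z=\mathbb R^{2r+3}$. At the root, the negative users impose the same inequalities as the positive users. Deleting them gives (a) and changes nothing else. ∎

*Proof of Theorem 7.* Extra feature coordinates can be set to zero, and extra services can hold a perfect classifier and receive no visits. So assume $d=4r+6$ and $m=2$. Write $\mathbb R^d$ as two blocks of dimension $2r+3$.

*The population.* Take the tree of Lemma 6 with $T=W$. Draw two independent, uniformly random root-to-leaf paths $v_0,\dots,v_W$ and $w_0,\dots,w_W$. Place the users along the first path in the first block, as $(x,0)$. Place those along the second path in the second block, as $(0,x)$. By (a), there are $(4W+2)(rk+4)$ users.

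Let $U_*$ consist of the users at the two roots. For $1\le s\le W$, let $U_s$ be the users at $v_s$ and $U_{W+s}$ the users at $w_s$. Read these indices modulo $2W$.

By (b), any classifier in $V^\circ(S_{v_W})\times V^\circ(S_{w_W})$ is perfect. Service 2 starts with one and keeps it forever.

Ties are broken as follows. Users in $U_*$ always prefer service 1. Positive users in $U_s$ prefer service 1 in rounds $t\equiv s\pmod{2W}$, and service 2 in all other rounds.

*Planned records.* The *planned record* of service 1 in round $t\ge0$ is $U_*\cup U_t$, with all usages equal to 1. Earlier records are empty.

For $t\ge1$, the *candidates* for round $t$ are the outputs of the $N$ rules on the planned window ending in round $t-1$. The only candidate for round 0 is the initial classifier
$$\theta_1^0\in V^\circ(S_{v_W})\times V^\circ(S_{w_{W-1}}),$$
chosen as a function of $v_W$ and $w_{W-1}$ alone.

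Fix $t\ge0$. Call the block and path containing $U_t$ *active*. Let $u$ be the node of $U_t$, and let $v$ be its parent. Every candidate for round $t$ has three properties:

1. It accepts $U_*$, so both of its blocks are nonzero.
2. After normalization, its active block lies in $V(S_v)$, and its other block lies in $V(S_\ell)$, where $\ell$ is the leaf of the other path.
3. It is determined by the other path and by the active path down to $v$.

For $t=0$ these hold by construction. For $t\ge1$, let $s\in\{1,\dots,W\}$ be the depth of $u$. Apart from $U_*$, rounds $t-s+1,\dots,t-1$ of the window contain depths $1,\dots,s-1$ of the active path. Round $t-s\ge0$ lies in the window and contains the leaf of the other path. Any earlier nonempty rounds of the window contain only the other path, because $t-W\ge(t-s)-W+1$. Each rule is a function of the window and is correct on it, so all three properties follow.

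*Choosing the paths.* Call a candidate *lucky* if its normalized active block lies in $C_u$. Condition on the information in property 3. The candidate is then fixed, while $u$ is uniform among $k^r$ siblings. By (c), the candidate is lucky with probability at most $k^{-r}$.

For $t\ge W$, the planned window and the node $u$ depend only on $t$ modulo $2W$. So rounds $0,\dots,3W-1$ account for all these events. Since $3WNk^{-r}<1$, some pair of paths has no lucky candidate in any round. Fix such a pair.

*The plan is realized.* Suppose the records before round $t$ are as planned and $\theta_1^t$ is a candidate. By property 1 and (d), it accepts $U_*\cup U_t$ and rejects all deeper users on the active path. By property 2 and (b), it rejects all shallower negative users on the active path and all negative users on the other path.

So the negative users it accepts are exactly those of $U_t$. Service 2 rejects them, and they visit service 1 with usage 1. Service 2 accepts all positive users, so by the tie-breaking schedule the positive visitors of service 1 are exactly those in $U_*\cup U_t$.

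The record in round $t$ is therefore as planned. It contains a misclassified user, so service 1 retrains and $\theta_1^{t+1}$ is a candidate. By induction, service 1 accepts a negative user in every round. ∎

### A.4 Extensions

**Randomized and time-dependent rules.** Let the rule of service 1 also read the round number and a private random seed. Take any $k\ge3$ in the construction above. Conditional on the seed, each round's candidate is lucky with probability at most $k^{-r}$.

Averaging over paths gives a population on which service 1 is unsafe in each of the first $\lfloor k^r/2\rfloor$ rounds, with probability at least $1/2$. For fixed $W$ and $r$, this is $\Omega(n^r)$ rounds, where $r$ can be $\lfloor(d-6)/4\rfloor$. With unlimited memory, two services converge within $2n$ rounds.

**Hinge loss.** Consider the loss $\max\{0,1-y\,\theta\cdot x\}$ and the utility $\min\{1,\theta\cdot x\}$, a pair used in the appendix of Shekhtman and Dean. Rules must now attain zero hinge loss on the window. We show that Theorem 7 still holds.

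Let $B$ bound all feature norms in the tree. By compactness, the scores of the accepted users in Lemma 6(d) are at least some $\gamma>0$. Multiply the features at depth $s$ by $\Lambda^s$, where $\Lambda=B/\gamma$. This leaves Lemma 6 intact.

Zero hinge loss at depth $s-1$ forces the active block to have norm at least $1/(B\Lambda^{s-1})$. A candidate that is not lucky therefore gives each user of $U_t$, at depth $s$, a score of at least
$$\frac{\gamma\Lambda^s}{B\Lambda^{s-1}}=1 .$$
Scale up both initial classifiers as needed. Every planned visit then has utility 1, the maximum possible, and usage 1. The rest of the proof is unchanged.
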